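# Selective ℓ₁ minimization below the measurement bound of basis pursuit

Claude

*Autonomous unpublished manuscript*

***Abstract*—We ask how many linear equations the selective ℓ₁ minimization algorithm of Le, Lauer and Bloch needs to recover all $k$-sparse vectors of $\mathbb R^n$ from noiseless data. Basis pursuit needs order $k\log(n/k)$ equations for every matrix. For every $\varepsilon>0$, every sufficiently large $k$, and every $n$ sufficiently large in terms of $k$ and $\varepsilon$, we construct a matrix with at most $(2+\varepsilon)k\log n/\log k$ rows on which the unmodified selective algorithm recovers all $k$-sparse vectors. A lower bound for arbitrary matrices shows that, in this regime, the construction is optimal within a factor $4+o(1)$. Any such gain requires the algorithm to select indexes outside the true support. The result is an existence theorem: $n$ is extremely large and the columns are not normalized.**

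***Index Terms*—Compressive sensing, reweighted ℓ₁ minimization, uniform recovery, lower bounds, robust identification.**

## I. Introduction

This paper studies the recovery of a vector $x\in\mathbb R^n$ with at most $k$ nonzero entries from $Ax$, where $A\in\mathbb R^{m\times n}$, through problems of the form

$$\min_{z\in\mathbb R^n}\ \sum_{c\notin Q}|z_c|,\qquad\text{s.t.}\quad Az=Ax. \tag{1}$$

The case $Q=\emptyset$ is basis pursuit. Selective ℓ₁ minimization (Sℓ₁M), introduced by Le, Lauer and Bloch [1], solves (1) repeatedly and adds to $Q$ the index of the largest entry that is still penalized. We ask for the smallest $m$ at which some matrix makes this procedure succeed for all $k$-sparse $x$.

**Related work.** Reweighting [2] and iterative support detection [3] often outperform basis pursuit in experiments. Improved phase transitions for reweighted schemes are studied in [4], [5], and spatial coupling removes the logarithmic factor for message passing [6]. These results concern typical signals. For all $k$-sparse signals, basis pursuit needs order $k\log(n/k)$ rows [7], [8]. We know of no earlier guarantee below this order for a reweighted ℓ₁ scheme on all $k$-sparse real vectors. Algebraic decoders need only $2k$ rows [9], so the question concerns the power of the algorithm. The order $k\log n/\log k$ is known for weighted superimposed codes [10], which separate sparse vectors with bounded integer entries.

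**Contribution.** We determine in Sect. II the optimal number of rows for Sℓ₁M within a constant factor, for large $k$ and much larger $n$. It is of order $k\log n/\log k$. Thus, when each method is given its best matrix, Sℓ₁M improves on basis pursuit by a factor of order exactly $\log k$ in this regime. No decay of the nonzero entries is assumed. Section III gives the consequence for parameter estimation. Section IV outlines the construction, which is analyzed in the Appendix.

## II. Sparse recovery

### A. The bound for basis pursuit

Logarithms are natural, and $[d]=\{1,\dots,d\}$.

**Theorem 1** (Lemma 2.4 in the arXiv version of [7]). *Let $m<n$ and $s<n/2$. If every $2s$-sparse $x$ solves (1) with $Q=\emptyset$, then*
$$m\ge \frac{s}{\log 9}\log\frac{n}{4s}.$$

By rescaling columns, the same bound holds for any fixed positive weights.

### B. Selective ℓ₁ minimization

**Algorithm 1** (Sℓ₁M [1]). Start with $Q=\emptyset$ and repeat:

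1. Compute any minimizer $z$ of (1).
2. Add to $Q$ an index $c\notin Q$ maximizing $|z_c|$.
3. If $z$ vanishes outside $Q$, return $z$.

An index added to $Q$ is said to be *freed*. A *run* is any sequence of choices of minimizers and maximizing indexes.

*1) Lower bound:* The following bound holds for every matrix. Its volume argument is the standard one of [7], [8], [10].

**Theorem 2.** *Let $2\le k\le n$ and $s=\lfloor k/2\rfloor$. If every $k$-sparse $x\in\{0,\pm1\}^n$ is returned by some run on $Ax$, then*
$$m\ge \frac{s\log(n/s)}{\log(2s+1)}.$$
*This remains true if Step 2 may select any $c\notin Q$ with $z_c\ne0$.*

*Proof:* Write $N_Q(Ax)$ for the value of (1). Consider a successful run for a nonzero $k$-sparse $x\in\{0,\pm1\}^n$. We show that $N_Q(Ax)\ge1$ at some iteration.

This is clear if part of the support is still penalized in the last problem solved. Otherwise, consider the iteration that frees the last index $c$ of the support. There $N_Q(Ax)=N_Q(A_c)$, where $A_c$ is column $c$. If this were less than 1, replacing $z_cA_c$ by a cheaper representation would improve $z$.

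Hence $N_\emptyset(Ax)\ge1$. The sums of $s$ distinct columns are therefore 1-separated in the norm $N_\emptyset$, and they lie in its ball of radius $s$. Comparing volumes gives $\binom ns\le(2s+1)^m$. ∎

*2) The role of wrong selections:* The recovery condition in [1, Theorem 3] is proved by showing that the selected indexes belong to the support. No uniform guarantee of this kind can go beyond basis pursuit.

**Proposition 1.** *Assume that any $k$ columns of $A$ are independent. If, for every nonzero $k$-sparse $x$, every run first selects an index in the support of $x$, then basis pursuit recovers all $k$-sparse vectors.*

*Proof:* Let $z\ne x$ be a basis pursuit solution, and let $T$ be the support of $x$. By independence, $z_{T^c}\ne0$. This vector is a basis pursuit solution for the signal $x-z_T$, since otherwise $z$ could be improved. That signal is nonzero and supported on $T$, yet a run starting from $z_{T^c}$ selects an index outside $T$. ∎

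*3) Attaining the lower bound:* Our main result is the following (proof in the Appendix).

**Theorem 3.** *For every $\varepsilon>0$, every $k\ge k_0(\varepsilon)$ and every $n\ge n_0(k,\varepsilon)$, there is a full row rank matrix $A\in\mathbb R^{m\times n}$ with*
$$m\le(2+\varepsilon)\frac{k\log n}{\log k}$$
*such that, for every $k$-sparse $x\in\mathbb R^n$, every run of Algorithm 1 on $Ax$ returns $x$. The number of iterations is bounded in terms of $k$ and $\varepsilon$ only.*

By Theorem 1, no matrix of this size allows basis pursuit to reach a uniform sparsity level above $O(k/\log k)$.

## III. Hybrid system identification

Following Bako [11], Algorithm 2 of [1] estimates one mode of a switched system by treating the points of the other modes as outliers. It alternates a least absolute deviations fit with the deletion of the point of largest residual.

Write the noiseless data as $X\theta+x$, with $X\in\mathbb R^{N\times p}$ of rank $p$ and $\|x\|_0\le k$. If the columns of $X$ span $\ker A$, the residual vectors are exactly the feasible points of (1). The proof of Theorem 3 then gives the following.

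**Corollary 1.** *For $k\ge k_0(\varepsilon)$ and $N\ge n_0(k,\varepsilon)$, there are regressors with $N-p\le(2+\varepsilon)k\log N/\log k$ for which this deletion algorithm, stopped when its weighted residual vanishes, recovers $\theta$ in the presence of any $k$ outliers.*

A single fit requires $N-p$ to be at least of order $k\log(N/k)$. The regressors in the corollary are designed, and we do not claim that they arise from an autoregressive trajectory.

## IV. Outline of the example

We design the kernel of $A$ so that wrong selections carry out a computation. A small fraction of the columns is auxiliary. Those that are freed record, block by block, the columns on which the current error is large. Further selections turn these records into alternative ways of representing the data. Their prices make it optimal to give a true support index a substantial coefficient, so that the algorithm makes progress. Since $x$ may also be nonzero on auxiliary columns, the computation must tolerate $k$ arbitrary faults.

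Several ingredients have precedents. Programming an optimization algorithm through its input was done for the simplex method in [12]. Splitting indexes into hashed pieces is common in sparse recovery, for instance in [13]. Lemma 4 uses the classical neighborliness of the moment curve [14], and Lemma 5 uses the usual decomposition of a kernel vector into sorted groups [9].

## V. Conclusions

For large $k$ and sufficiently large $n$, the optimal number of rows for Sℓ₁M lies between $1/2-o(1)$ and $2+o(1)$ times $k\log n/\log k$, where $o(1)$ refers to $k\to\infty$. The exact constant remains open, as does the case where $n$ is polynomial in $k$. Our construction gives no guarantee for Gaussian matrices or noisy data.

## Appendix

Fix $\varepsilon\le1/100$, take $k$ large, and let $n\to\infty$. A *constant* is independent of $n$, $x$ and the run, and $o(\cdot)$ now refers to $n$. Put
$$K=k+\lceil\varepsilon k\rceil,\qquad R=k^{1/2-\varepsilon},\qquad m_0=(2+20\varepsilon)\frac{k\log n}{\log k},$$
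with $m_0$ rounded up to a multiple of a constant $D$. We obtain $m\le(1+5\varepsilon)m_0$, which suffices after rescaling $\varepsilon$.

### A. Useful lemmas and definitions

A *code of agreement $\vartheta$* on a set $I$ consists of $d$ maps $I\to[\Gamma]$ such that any two elements agree under at most $\vartheta d$ of them. Such a code exists if
$$\vartheta d\log(\vartheta\Gamma/e)>2\log|I|. \tag{2}$$
Indeed, take independent random maps under which each pair agrees with probability at most $1/\Gamma$. A given pair then fails with probability at most $(e/(\vartheta\Gamma))^{\vartheta d}$.

**Lemma 1.** *Let $X$ have $d$ rows, a constant number $f$ of columns, and independent entries uniform on a symmetric grid spanning $[-1,1]$ with step at most $\sigma$. The probability that $\|Xu\|_1<\sigma d\|u\|_\infty$ for some $u$ is at most $C_{f,\sigma}(C\sigma)^d$, where $C$ is absolute.*

*Proof:* If $\|u\|_\infty=1$, an entry of $Xu$ falls in any interval of length $\sigma$ with probability $O(\sigma)$. Thus $\mathbb E\,e^{-|(Xu)_h|/\sigma}=O(\sigma)$, and $\Pr(\|Xu\|_1\le2\sigma d)\le(C\sigma)^d$. Take a union bound over a $(\sigma/f)$-net of the ℓ∞ sphere. ∎

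**Lemma 2.** *There is an $m_0\times n$ matrix with entries in $\{0,\pm1/k,\dots,\pm1\}$ and equal row blocks $B_1,\dots,B_D$ with the following property. Every set of at most $k$ indexes is contained in a set $J$, with $|J|\le K$, such that:*

*(a) at least $\varepsilon D$ blocks satisfy $\frac R{m_0}\|B_bu\|_1\ge\frac8{\varepsilon D}\|u\|_\infty$ for all $u$ supported on $J$;*

*(b) $\frac R{m_0}\left|\sum_b\langle\operatorname{sign}(B_bu_b),B_be_j\rangle\right|\le\frac14$ for all $j\notin J$ and all $u_1,\dots,u_D$ supported on $J$.*

*Proof:* Choose the entries at random. By Lemma 1, a given $J$ violates (a) with probability at most a constant times $(8C/(\varepsilon R))^{(1-\varepsilon)m_0}=o(n^{-K})$.

For (b), start from the given set and add violating indexes one at a time. The columns already chosen determine only polynomially many sign vectors in $m_0$. By Hoeffding's inequality, a prescribed new column is violating with conditional probability at most $m_0^{O(1)}e^{-m_0/(32R^2)}$. For large $k$, we have $\varepsilon k\,m_0/(32R^2)>2K\log n$. A union bound therefore excludes all sequences of $\lceil\varepsilon k\rceil$ additions. ∎

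**Definition 1.** A *passive seminorm* is a sum of polyhedral seminorms, taken from a finite list independent of $n$ and evaluated at linear forms of the variables. Its *size* is the total number of these forms.

**Lemma 3.** *Let $\Phi(v)$ be passive of size $d=O(m_0)$. There are $m_0^{O(1)}$ variables $y$, tied to $v$ by $d+o(m_0)$ homogeneous linear equations, such that $\min\|y\|_1=\Phi(v)$ and every feasible $y$ satisfies $\|y\|_\infty\le o(1)\|y\|_1$.*

*Proof:* After factoring out its kernel, each term has the form $\min\{\|a\|_1:Va=\text{argument}\}$, where $V$ lists the vertices of its unit ball. Write each coefficient as a sum of $m_0$ variables, and let $\bar y$ be obtained by averaging within these sets. Impose $H(y-\bar y)=0$, where $H$ is a sign matrix with $\lceil\sqrt{m_0}\rceil$ rows and coherence $o(1)$, which exists by Hoeffding's inequality. Equal splitting is feasible, and $\|y-\bar y\|_\infty\le o(1)\|y\|_1$ by [1, Lemma 5]. ∎

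The next lemma lets one vector read the support of another. Suppose that the indexes of $u$ carry labels. A multiset of labels is *admissible* for $u$ if it is the multiset of labels of a set $S$ with
$$\{j:|u_j|\ge\alpha\|u\|_\infty\}\subseteq S\subseteq\operatorname{supp}u.$$

**Lemma 4** (Reader). *For each constant $Z$ there is $\mu>0$ such that, for all constants $a>0$ and $\alpha,\delta\in(0,1)$, there is $\eta>0$ with the following property. Let $u$ have at most $n$ indexes, labeled from a set of size at most $e^{am_0}$. Let $w$ be indexed by multisets of at most $K$ labels. There is a passive seminorm $\Psi$ of size at most $am_0/Z$ with*
$$\Psi(u,0)\le\Psi(u,w)\le\delta\|u\|_1+\|w\|_1.$$
*Moreover, for every nonzero $K$-sparse $u$:*

*(a) if the entries of $w$ have one sign, $\Psi(u,w)-\Psi(u,0)$ is at least $\mu$ times the ℓ₁ mass of $w$ on inadmissible multisets;*

*(b) some admissible multiset $W$ satisfies $\Psi(u,te_W)\le\Psi(u,0)+\delta|t|$ whenever $|t|\le\eta\|u\|_\infty$.*

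*Proof:* Let $d=\lfloor am_0/(Z(2K+2^{K+1}+1))\rfloor$. For $h\le d$, assign a random digit in $[\Gamma]$ to each label, and let $\chi_h(W)$ be the sum of the digits of $W$. By the argument for (2), these maps can be chosen with agreement $2^{-K-2}$, for some $\Gamma=\Gamma(K,Z)$. Choose also a code $\psi_1,\dots,\psi_d$ of agreement $\delta/(2K^2)$ on the indexes, over a constant alphabet.

The $h$th *letter* of $j$ is the pair formed by $\psi_h(j)$ and the $h$th digit of its label. Obtain $u^h$ by adding the entries of $u$ with equal letters. Fix a $2K$-row matrix $V$, indexed by letters, whose columns have norm at most $\delta$ and any $2K$ of which are independent.

Take a fine symmetric net of the $K$-sparse vectors $\xi$ on the letters with $\|\xi\|_\infty=1$. Define
$$f_\xi(t)=(K\Gamma)^{-2^{K+1}}\prod_S\big(t-\text{sum of the digits in }S\big)^2,$$
where $\{|\xi|\ge3\alpha/4\}\subseteq S\subseteq\{|\xi|\ge\alpha/4\}$. Then $0\le f_\xi\le1$ on $[0,K\Gamma]$. Set
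$$\Psi(u,w)=\frac1d\sum_h\max_\xi\left\{\frac{\langle Vu^h,V\xi\rangle}{\|V\xi\|_2}+\Big|\sum_Ww_Wf_\xi(\chi_h(W))\Big|\right\}.$$
Each term depends on $Vu^h$ and on $2^{K+1}+1$ moments of $w$. This gives the size and the first two inequalities.

For all but a fraction $\delta/4$ of the $h$, the map $\psi_h$ is injective on $\operatorname{supp}u$. For such $h$ and $\|w\|_1\le\eta\|u\|_\infty$, compactness shows that every maximizing $\xi$ is within less than $\alpha/4$ of $u^h/\|u\|_\infty$ in ℓ∞, provided the net is fine and $\eta$ is small. All roots of $f_\xi$ then come from admissible multisets. One of them comes from $\{j:|u_j|\ge\alpha\|u\|_\infty/2\}$, which proves (b).

For (a), use the maximizers at $w=0$. An inadmissible $W$ avoids the roots for at least half of the $h$. Hence we may take $\mu=\frac12(K\Gamma)^{-2^{K+1}}$. ∎

The last lemma produces a nonzero vector of constant dimension from any nonzero sparse vector, using only small coefficients.

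**Lemma 5** (Supply). *There are constants $G$ and $c_0>0$, depending only on $k,\varepsilon$, with the following property. For every constant $\nu>0$, there are at most $\sqrt n$ variables $y'$, a linear map $E=E(y')\in\mathbb R^G$, and at most $2\varepsilon m_0$ homogeneous equations tying $y'$ to $r\in\mathbb R^n$, solvable for every $r$.*

*Suppose that $y'$ minimizes $\sum_cf_c(y'_c)+f(E)$ under these equations. Here $f$ is $c_0$-Lipschitz for ℓ∞, and $f_c=|\cdot|$ except for at most $k$ functions, which are 1-Lipschitz. Then, for $|J|\le K$ and $Y=\|r_{J^c}\|_1$,*
$$\|E\|_\infty+\|y'\|_1\le\frac{\|r\|_1}{c_0},\qquad \|E\|_\infty\ge c_0\|r\|_1-\frac Y{c_0},\qquad \|y'\|_\infty\le\nu\|r\|_1+\frac Y{c_0}.$$

*Proof:* By (2), there are $D_0$ maps $\psi_h:[n]\to[q]$, with $q\le n^{3K^2/D_0}$, one of which is injective on any given $J$. Obtain $r^h$ by adding the entries with equal images. Lemma 1 gives a matrix $U$ with $\lfloor\varepsilon m_0/D_0\rfloor$ rows and columns of norm at most 1 such that $\|U\xi\|_2\ge\sigma\|\xi\|_1$ for $2K$-sparse $\xi\in\mathbb R^q$. Here $\sigma>0$ is independent of $D_0$.

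*Atoms.* Let $V_S$ be the span of the columns indexed by $S$. Choose constants $1\gg\kappa_0\gg\dots\gg\kappa_K>0$ depending on $K,\sigma$. For $1\le|S|=s\le K$, the *atoms of type $S$* are a symmetric set of constantly many vectors of length $1+2\kappa_s$ in $V_S$, whose convex hull contains the ball of radius $1+\kappa_s$ of $V_S$.

Let $a$ have type $S\not\subseteq S'$, where $|S'|\le K$. We claim that its orthogonal projection on $V_{S'}$ is a combination of atoms of types contained in $S'$, with ℓ₁ cost at most $1-\kappa_K$. If $\operatorname{dist}(a,V_{S\cap S'})\le\kappa_{s-1}/4$, the cost is at most
$$\frac{1+2\kappa_s}{1+\kappa_{s-1}}+\frac{\kappa_{s-1}}4.$$
Otherwise $\operatorname{dist}(a,V_{S'})\ge\sigma\kappa_{s-1}/4$, and the projection has length at most $1-\kappa_s$. The claim follows in both cases.

*Equations.* For each $h$, require $Ur^h$ to be a combination of atoms, with each coefficient a sum of $M_0$ variables of $y'$. As in Lemma 3, impose $H(y'-\bar y')=0$. Here $H$ is a random grid matrix with $\lfloor\varepsilon m_0\rfloor$ rows, divided by the square root of this number. There are at most $n^{4K^3/D_0}$ variables.

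Let $\Omega$ consist of the variables whose type is contained in the corresponding $\psi_h(J)$. It has constant size. Hoeffding's inequality and Gershgorin's theorem give $\|Hu\|_2\le2\|u\|_2$ for $s_0$-sparse $u$, where $s_0\le D_0$ tends to infinity with $D_0$. Lemma 1 gives $\|Hu\|_2\ge\sigma'\|u\|_\infty$ for every $J$ and every $u$ supported on $\Omega$ and $s_0$ further variables, with $\sigma'$ independent of $D_0,M_0$.

Split the entries of $y'-\bar y'$ outside $\Omega$ into groups of $s_0$, by decreasing magnitude. The two bounds yield
$$\|y'-\bar y'\|_\infty\le\gamma_0Y',\qquad Y'=\|y'_{\Omega^c}\|_1,\qquad\gamma_0=\frac4{\sigma'\sqrt{s_0}}.$$
Choose $D_0$ so that $k\gamma_0\ll\kappa_K$. All implied constants below are independent of $M_0$, which is chosen last.

*Output.* Define
$$\Theta_i(\xi)=\sum_j\xi_j\Big(\sum_{j'<j}|\xi_{j'}|\Big)^i,\qquad 0\le i<K.$$
The map $\Theta$ is odd and Lipschitz on ℓ₁-bounded sets. It depends only on the ordered nonzero entries, and it does not vanish on nonzero $K$-sparse vectors, by Vandermonde's determinant. By compactness, it is bounded away from zero on those with $1\le\|\xi\|_1\le1/\sigma$. Obtain the $h$th part of $E$ by replacing each atom $U\xi$ by $\Theta(\xi)$ in the $h$th combination. Thus $G=KD_0$.

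*Minimizers.* Take $c_0$ small. Comparison with an equally split representation by singleton types gives $\|y'\|_1=O(\|r\|_1)$.

Next, average $y'$ on $\Omega$, and replace the other atoms by equally split representations of their projections on $V_{\psi_h(J)}$. Feasibility can be restored at cost $O(Y)$. The objective changes by at most
$$-\kappa_KY'+O(k\gamma_0+k/M_0+c_0)Y'+O(Y),$$
where the first implied constant depends only on $K,\sigma$. Hence $Y'=O(Y)$, and $\|y'\|_\infty=O(\|r\|_1/M_0+Y)$.

Up to errors $O(Y)$ in $E$ and in optimality, we may therefore assume that $r=r_J\ne0$ and that $y'$ is equally split. Take $\psi_h$ injective on $J$, and put $v=Ur^h$. Absorbing signs into the atoms, write the $h$th combination as $v=\sum_aw_aa$ with $w_a\ge0$. Replacing this combination alone shows that $\sum_aw_a\le(1+\kappa_1)\|v\|_2+O(Y)$. Expanding squares gives
$$\sum_aw_a\big\|a-v/\|v\|_2\big\|_2^2=O(\kappa_1)\|v\|_2+O(Y).$$
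The $h$th part of $E$ is thus
$$\|v\|_2\,\Theta(r^h/\|v\|_2)+O(\sqrt{\kappa_1})\|v\|_2+O(Y),$$
where again the first implied constant depends only on $K,\sigma$. Since $\|v\|_2\ge\sigma\|r_J\|_1$, decreasing $c_0$ completes the proof. ∎

### B. The matrix

We describe a linear space of states $v$ and $n$ linear forms $\ell_c(v)$. We then take any full row rank $A$ with $\ker A=\{(\ell_c(v))_c\}$. Problem (1) becomes
$$\min_v\sum_{c\notin Q}|x_c-\ell_c(v)|. \tag{3}$$

**Variables.** The *main variables* form a vector $r$, padded with zeros to length $n$. Their number is fixed at the end so that there are exactly $n$ forms. Apply Lemma 5 to $\alpha r$ to obtain $y'$ and $E$.

There are $L=2K+k+2$ *rounds*. A *phase* is a tuple $\phi=(l,g,p,s)\in[L]\times[G]\times[P]\times[K]$, and it belongs to round $l$. Number the phases lexicographically from 1 to $F$, and set $\lambda_\phi=4-\phi/F$ for $0\le\phi\le F$.

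By (2), choose *tags* $\pi_p(j)$, for $p\le P$, from a set of size $n^{3K^2/P}$, such that some $\pi_p$ is injective on any $K$ given indexes. Choose *hashes* $\chi_b$, for $b\le D$, all but $\alpha D$ of which are injective on any $K$ given tags. For given $p,b$, the *label* of $j$ is
$$\big(\chi_b(\pi_p(j)),\ B_be_j\big).$$
Its second component is its *piece*. There are at most $e^{C_\alpha m_0/D}$ possible labels, with $C_\alpha$ independent of $D$.

A *selector* is a vector of variables indexed by *words*. Its *total* $t$ is the sum of its entries. We use three kinds:

- *Tag selectors* $\xi^{l,g,p}$, whose words are multisets of at most $K$ tags.
- *List selectors* $\xi^{\phi,b}$, whose words are sequences of at most $K$ labels.
- *Links* $\xi^{\phi,b,i}$, for $0\le i\le K$, with the same words as the list selectors. Their *amplitudes* are $a_{\phi,b,i}=\beta D\,t(\xi^{\phi,b,i})$.

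Each selector has a constant *level* $\theta>0$ and a *power* $\theta E_g$, with $g$ taken from its index. The links of one pair $(\phi,b)$ share a level.

The tag selectors of one round form a *group*. Write $D=D_1D_2$, and split the blocks into $D_1$ ranges of length $D_2$. The list selectors and links of one round and one range also form a group.

**Passive terms.** Let $\Phi$ be the sum of the following terms, and realize it by variables $y$ through Lemma 3.

(P1) The *fit* is
$$\frac R{m_0}\sum_b\Big\|B_br-\beta D\sum_{\phi}\sum_{i\ge1}\sum_W\xi^{\phi,b,i}_W\operatorname{piece}_i(W)\Big\|_1,$$
where missing pieces are zero.

(P2) Each phase has the *price*
$$\max_b\ \max\Big\{|a_{\phi,b,0}|/K,\ \lambda_{\phi-1}|a_{\phi,b,1}|,\ \lambda_\phi\max_{i\ge2}|a_{\phi,b,i}|\Big\}.$$

(P3) Each tag or list selector contributes $\Lambda|t-\theta E_g|$.

(P4) We use four kinds of readers from Lemma 4. Entries are added whenever words are identified.

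- $\gamma\Psi(r,\xi^{l,g,p})$, with the tags $\pi_p(j)$ as labels.
- $\gamma\Psi(r,\xi^{\phi,b})$, with the labels above and the order within words ignored.
- $\beta\Psi(\xi^{l,g,p},\xi^{\phi,b})$, for $\phi=(l,g,p,s)$. A tag word is labeled by the hash $\chi_b$ of its $s$th smallest tag. A list word is identified with the singleton containing its first hash. Missing entries receive a dummy symbol.
- $\gamma\Psi(\xi^{\phi,b},\sum_{i=0}^K\xi^{\phi,b,i})$, with each word serving as its own label and as a singleton.

(P5) For each of the two kinds of groups, choose a code $\psi_1,\dots,\psi_d$ of agreement $\gamma$ on the variables of each group. Use $\Gamma=\lceil e^2/\gamma\rceil$ and the least common length $d$ allowed by (2). With $\Delta=\alpha\|E\|_\infty$, add the *guard*
$$\frac{100k}d\sum_{h\le d}\sum_{a\le\Gamma}\max\Big\{\Delta,\ \max_{\mathcal G}\Big|\sum_{c\in\mathcal G:\,\psi_h(c)=a}\xi_c\Big|\Big\}.$$
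A group with $\|\xi_{\mathcal G}\|_1\le\Delta$ has no effect on the guard. For every $c\in\mathcal G$, the guard exceeds its base value $100k\Gamma\Delta$ by at least
$$100k\big(|\xi_c|-\gamma\|\xi_{\mathcal G}\|_1-\Delta\big). \tag{4}$$

**Forms.** Every coordinate of $r,\xi,y,y'$ is a form. In addition, a link of phase $\phi$, with total $t$ and amplitude $a$, has a *pin* and a *gate*. These are the two families of forms
$$\frac\Lambda M\Big(t-(1+c/M)\theta E_g\Big),\ \ c\in[M],\qquad\quad \frac2{M_\phi}\Big(a-\delta\sum_{g'=1}^G(c/M_\phi)^{g'}E_{g'}\Big),\ \ c\in[M_\phi].$$

**Constants.** After $k,\varepsilon,G,c_0$, choose
$$\gamma,\ P^{-1},\ \alpha,\ Z^{-1},\ \beta,\ D_2^{-1},\ D_1^{-1},\ \Lambda^{-1},\ \delta,\ M^{-1}$$
in this order, each sufficiently small in terms of the preceding ones. Lemma 4 fixes $\mu$ after $Z$, and $\eta$ after $\delta$.

Continue in the same way, round by round. Within a round, choose successively the tag levels, the list levels, the link levels, and then the $M_\phi^{-1}$ in phase order. Choose $\nu$ last. From now on, $O(\cdot)$ hides only constants chosen before $\alpha$.

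**Number of rows.** Up to the constant number of pin and gate forms, $m$ is at most the number of equations on $v$. The fit has size $m_0$, and the supply uses at most $2\varepsilon m_0$ equations. The readers have total size $O(C_\alpha m_0/Z)$. The first guard has size at most $C(k,\varepsilon,\gamma)m_0/P$, and the second has size $O(C_\alpha m_0/D_2)$. The remaining terms have constant size. Thus $m\le(1+5\varepsilon)m_0$. Only $o(n)$ forms are not main variables.

### C. Proof of Theorem 3

Let $T$ be the support of $x$, and obtain $J$ from Lemma 2 applied to the main indexes in $T$. We use the following terms:

- A form is *plain* if it lies outside $Q\cup T$.
- A group is *good* if none of its variables lies in $T$, and *bad* otherwise.
- A block is *spoiled* if it lies in the range of a bad group. At most $kD_2\le\alpha D$ blocks are spoiled.
- A selector is *fresh* if none of its words has been freed.

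We prove the following by induction along the run.

**(H1)** Freed main indexes lie in $J$. Freed coordinates of $y,y'$ lie in $T$.

**(H2)** A selector disjoint from $T$ has at most one freed word. Any other selector has at most $9k+1$ words in $T\cup Q$.

**(H3)** In good groups, a freed list word consists of labels of distinct elements of $J$. A freed link word equals the already freed word of its list selector. While some link of $(\phi,b)$ is fresh, no pin form of $(\phi,b)$ outside $T$ has been freed.

**(H4)** No gate form of round $L$ outside $T$ has been freed.

Selecting an index in $T$ preserves these properties. Let $v$ minimize (3), let $\zeta$ be its largest term, and put $\rho=\|r\|_1$. If $v=0$, the algorithm stops or selects an index in $T$. We may therefore assume $v\ne0$.

**Step (i): a priori bounds.** After minimizing over $y$, the terms involving $E$ are $O(\alpha)$-Lipschitz in $E$. Thus Lemma 5 applies, and $\|E\|_\infty+\|y'\|_1=O(\alpha\rho)$.

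Let $\mathcal C$ be $\|y\|_1$ plus the sum of the moduli of all other plain forms. Then $\Phi(v)\le\mathcal C$. Let $t_{\mathcal G}$ be the sum of the absolute totals in $\mathcal G$, and let $S_{\mathcal G}$ be its ℓ₁ mass on plain words. By (P2), (P3) and (H2),
$$t_{\mathcal G}=O\Big(\frac{\mathcal C+\rho}{\beta D_1}\Big),\qquad \|\xi_{\mathcal G}\|_1\le t_{\mathcal G}+2S_{\mathcal G}+10k^2\|\xi_{\mathcal G}\|_\infty. \tag{5}$$
With (4), this gives $\|\xi\|_\infty\le(\mathcal C+\alpha\rho)/(50k)$. Each pin or gate form has modulus at most $\alpha(\mathcal C+\rho)$.

Comparison with the zero state gives
$$\sum_{c\text{ plain}}|\ell_c(v)|\le\sum_{c\in T\setminus Q}|\ell_c(v)|.$$
Using the preceding bounds and Lemma 3, we obtain
$$\mathcal C\le2\|r_{T\setminus Q}\|_1+O(\alpha\rho)\le3\rho. \tag{6}$$
In particular $\rho>0$, since otherwise $v=0$. Also $\|y\|_\infty=o(\rho)$. Consequently, $v$ minimizes up to $o(\rho)$ the objective obtained from (3) by replacing the terms of $y$ by $\Phi$. All comparisons below use this objective.

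**Step (ii): localization on $J$.** Put $Y=\|r_{J^c}\|_1$. Let $S_0$ be the mass on plain link words in unspoiled blocks. Replace $r$ by $r_J$, and adjust $y'$ using Lemma 5. The terms of the main variables decrease by $Y$.

By (H3), the freed words in unspoiled blocks contribute only pieces of $J$. Lemma 2(b) therefore bounds the increase of the fit in these blocks by $Y/4+2R\beta S_0$. All other terms increase by $O(\alpha Y)$. Hence
$$Y\le4R\beta S_0+o(\rho)=O(\beta\rho). \tag{7}$$
Lemma 5, (5) and the choice of $D_1$ now give
$$\|E\|_\infty\ge\alpha c_0\rho/2,\qquad t_{\mathcal G}\le\Delta/(10k). \tag{8}$$

Every gate form of phase $\phi$ is $O(\rho/M_\phi)$. On the other hand, any $G+1$ forms of one gate determine $E$ by interpolation. One of them thus has modulus at least $c_\phi\rho$, where $c_\phi>0$ depends only on $M_\phi$ and earlier constants.

By (H4), $\zeta\ge c_F\rho$, and at least two plain forms are nonzero. Hence terms of size $o(\rho)$ are negligible compared with $\zeta$, and the algorithm cannot stop while $v\ne0$.

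**Step (iii): good groups.** A change of selector variables that preserves totals affects only their own terms, the guards, the readers and the fit. The last two change at rate at most $2\gamma$ in ℓ₁.

In a good group, move the total of each non-fresh selector to its freed word, and cancel opposite signs within each fresh selector. By (8), this cannot increase the guard. The selectors' own terms decrease by at least half the ℓ₁ size of the change. Up to $o(\rho)$, non-fresh selectors are therefore supported on their freed words, and fresh selectors have one sign.

Since $\Lambda$ dominates all other slopes, the following also hold up to $o(\rho)$. Tag and list totals equal their powers. While a link of $(\phi,b)$ is fresh, the pins keep all link totals of $(\phi,b)$ between $\theta E_g$ and $2\theta E_g$.

Let $\Pi$ be the largest absolute power of a fresh selector in a good group, or zero if there is none. The levels decrease geometrically, so $S_0=O(\Pi)+o(\rho)$. By (7),
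$$Y=O(\beta\Pi)+o(\rho). \tag{9}$$

Consider a fresh tag or list selector in a good group. Move its total to the word given by Lemma 4(b) for $r_J$, in any order. Its reader gains $\gamma\mu$ times its inadmissible mass, while all losses are $O(\beta\Pi)+o(\rho)$. Its inadmissible mass is therefore at most $\alpha\Pi+o(\rho)$.

If a list selector is fresh, each of its links has mass at most $\alpha\Pi+o(\rho)$, by the choice of levels. Otherwise, the list selector equals $\theta E_ge_W$ up to $o(\rho)$. Move all its fresh links to $W$ and apply Lemma 4 to the fourth reader. This shows that their mass outside $W$ is at most $\alpha\Pi+o(\rho)$.

The selector attaining $\Pi$ thus has nearly all its mass on at most $(K+1)^K$ plain words, up to $o(\rho)$. It follows that
$$\Pi=O(\zeta). \tag{10}$$

The inadmissible words and the link words just bounded therefore have modulus less than $\zeta$. The same holds for the main variables outside $J$, by (9), and for the coordinates of $y,y'$, by Lemmas 3 and 5. The pin forms covered by (H3) have modulus at most $(\Lambda/M)\Pi+o(\rho)<\zeta$. This preserves (H1), (H3), and (H2) in good groups. It also shows that tag and list words in good groups are admissible when freed.

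**Step (iv): bad groups.** Let $\Xi$, $S$ and $\xi_*$ be the total mass, plain mass and largest modulus over the bad groups. As in (5),
$$\Xi\le\Delta/10+2S+10k^2\xi_*.$$
In all these groups at once, move each selector's total to a single word. The guards fall to their base values. By (4) and approximate optimality,
$$S+100k(\xi_*-\gamma\Xi-\Delta)\le k\xi_*+\Delta/10+2\gamma(\Xi+\Delta)+o(\rho).$$
For small $\gamma$, this gives $\xi_*\le2\Delta$ and $\Xi\le500k^2\Delta$.

Fix one variable. In all but a fraction $2\gamma\Xi/\Delta$ of its guard sums, the other variables contribute at most $\Delta/2$ in modulus. Moving it towards zero, or within $[-\Delta/2,\Delta/2]$, thus increases the guard at rate at most $1/10$.

Suppose that a plain word is selected in a selector that already has $f\ge1$ freed words. By symmetry, take its value to be $\zeta>0$. If some freed word had value below $\Delta/4$, we could transfer $\min(\zeta,\Delta/10)$ to it. This would improve the objective by a positive constant times $\rho$, which is impossible. The same transfer shows that the negative plain words have total mass less than $\Delta/10$.

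If the selector has $k'$ words in $T$, its total therefore satisfies
$$\Delta/10\ \ge\ t\ \ge\ f\Delta/4-\Delta/10-2k'\Delta.$$
Hence $f\le8k'$. This is impossible when $k'=0$, and otherwise allows at most $8k+1$ freed words outside $T$. Thus (H2) is preserved.

**Step (v): progress.** It remains to preserve (H4). We first bound the fit from below.

Let $X$ be the largest $|x_j|$ over the main indexes outside $Q$. Fix $p$ with $\pi_p$ injective on $J$, and call $b$ *regular* if $\chi_b\circ\pi_p$ is injective on $J$. At least $\varepsilon D/2$ blocks are regular, unspoiled, and satisfy Lemma 2(a).

For such a block, define $u_b\in\mathbb R^J$ as follows. Each non-fresh link $(\phi,b,i)$ with $i\ge1$ contributes its amplitude at the element of $J$ in position $i$ of its freed word, if there is one. For at least one of these blocks,
$$\text{fit}\ \ge\ 4\|r_J-u_b\|_\infty-O(\alpha\rho). \tag{11}$$
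Each element occurs at most once per phase, so the prices sum to at least $3\|u_b\|_\infty$. With (6), this gives $3\|r_J\|_\infty\le2k(X+\zeta)+O(\alpha\rho)$. Consequently,
$$\zeta\le\alpha\rho\quad\Longrightarrow\quad \rho=O(X)\ \text{ and }\ r_j=x_j+O(\alpha X)\ \text{ for main }j\notin Q. \tag{12}$$

*Order of the selections.* Call a gate *open* if it has at most $G$ plain forms. By Step (ii) and the order of the constants, a plain gate form can be selected only when all gates of earlier phases are open. A word in a good group can be selected only when all gates of earlier rounds are open. In both cases $\zeta\le\alpha\rho$, so (12) applies.

Let $\tau_\phi$ be the first iteration that selects a plain gate form of phase $\phi$. Suppose that the current selection violates (H4). Then $\tau_1<\tau_2<\cdots$ exist up to the first phase of round $L$, and Steps (i)–(iv) apply at all selections of plain forms so far.

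The *period* of round $l<L$ begins at $\tau_\phi$ for the last phase of round $l-1$, or at the start if $l=1$. It ends at $\tau_\phi$ for the first phase of round $l+1$.

*Claim. If all groups of round $l<L$ are good, a main index is freed during its period.*

Assume otherwise. Then $X$ is fixed during the period and is positive by (12). Choose a main index $j_*\notin Q$ with $|x_{j_*}|=X$, and let
$$I=\{j\text{ main},\ j\notin Q:\ |x_j|\ge\sqrt\alpha\,X\}.$$

At the first selection of a plain gate form of round $l$, choose $g$ with $|E_g|=\|E\|_\infty$. By (8), (10) and the choice of the $M_\phi$, no selector of round $l$ with this $g$ is still fresh. Each of their pins has at most one plain form, since two forms of a pin differ by at least $\Lambda\theta|E_g|/M^2\gg\zeta$.

The words of these selectors were freed during the period. By (12) and admissibility, their tag and list words contain the tags or labels of all elements of $I$. Let $s$ be the rank of $\pi_p(j_*)$ in the freed word of $\xi^{l,g,p}$, and put $\phi=(l,g,p,s)$.

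By (10) and the choice of levels, this tag word was freed before the list word of each $(\phi,b)$. At the latter selection, repeat the comparison of Step (iii), now ordering the target word with the label of $j_*$ first. The third reader gains $\beta\mu$ times the mass on words with a different first hash. All losses are $O(D\delta\Pi)+o(\rho)$, so this mass is less than $\zeta$. In every regular block, the freed list word of phase $\phi$ therefore begins with the label of $j_*$.

*Lower bound at $\tau_{\phi+1}$.* At this iteration, the gates of phase $\phi$ are open, while no gate form outside $T$ of a later phase has been freed. Subtract from the objective the constant $\sum|x_c|$ over its remaining non-main terms. Those in $T$ then contribute at least $-O(\alpha X)$, by Steps (i) and (iv).

Take the block in (11), and consider the contributions to $(u_b)_{j_*}$. Those of earlier phases cost at least $\lambda_{\phi-1}$ per unit. So does that of phase $\phi$, because $j_*$ is in position 1. For a later phase, price and gate together cost at least 4 per unit, up to $O(\alpha X)$. By (11) and (12), the objective is at least
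$$\lambda_{\phi-1}X-O(\alpha X). \tag{13}$$

*A cheaper state.* Let $r^\circ$ equal $x$ on $I\setminus\{j_*\}$, vanish outside $I$, and satisfy
$$r^\circ_{j_*}=x_{j_*}\lambda_\phi/\lambda_{\phi-1}.$$
Take a corresponding $y'$ of least ℓ₁ norm. In each regular block, use the freed words of phase $\phi$ to give link $i\ge1$ the amplitude $r^\circ_j$, where $j$ is the element in position $i$. Give link 0 the opposite of the sum of these amplitudes, on the same word. Set all other selector variables to zero.

The fit vanishes in regular blocks and is $O(\alpha X)$ overall. Every reader has second argument zero. Each group has mass at most $2\|r^\circ\|_1/(\beta D_1)$, which is below the new value of $\Delta$ by Lemma 5. The guards thus take their base values.

The pins and gates of phase $\phi$ have at most $G+k$ penalized forms each. By the choice of constants, all pins, gates, readers, guards, supply terms and terms (P3) together cost $O(\alpha X)$. The price is $\lambda_\phi X$, and the main variables cost at most $X/(3F)+k\sqrt\alpha X$. The total is at most
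$$\lambda_{\phi-1}X-\frac{2X}{3F}+O(\sqrt\alpha\,X).$$
Since $\alpha$ was chosen after $F$, this contradicts (13) and proves the claim.

At least $2K+1$ of the first $L-1$ rounds have only good groups, and each selection of a main index belongs to at most two periods. The claim therefore gives at least $K+1$ freed main indexes. This contradicts (H1), so (H4) is preserved.

**Conclusion.** By (H1) and (H2), $|Q|$ remains bounded by a constant depending only on $k$ and $\varepsilon$. The algorithm therefore stops after a bounded number of iterations. By Step (ii), it can stop only with $v=0$, that is, with $z=x$. The same holds for the stopping rule of Corollary 1. ∎

## References

[1] V. L. Le, F. Lauer, and G. Bloch, "Selective ℓ₁ minimization for sparse recovery," *IEEE Trans. Automatic Control*, vol. 59, 2014.

[2] E. J. Candès, M. B. Wakin, and S. P. Boyd, "Enhancing sparsity by reweighted ℓ₁ minimization," *J. Fourier Analysis and Applications*, vol. 14, pp. 877–905, 2008.

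[3] Y. Wang and W. Yin, "Sparse signal reconstruction via iterative support detection," *SIAM J. Imaging Sciences*, vol. 3, 2010, arXiv:0909.4359.

[4] M. A. Khajehnejad, W. Xu, A. S. Avestimehr, and B. Hassibi, "Improving the thresholds of sparse recovery: An analysis of a two-step reweighted basis pursuit algorithm," arXiv:1111.1396.

[5] W. Xu and M. Cho, "Universally elevating the phase transition performance of compressed sensing: Non-isometric matrices are not necessarily bad matrices," arXiv:1307.4502.

[6] D. L. Donoho, A. Javanmard, and A. Montanari, "Information-theoretically optimal compressed sensing via spatial coupling and approximate message passing," *IEEE Trans. Information Theory*, vol. 59, 2013.

[7] S. Foucart, A. Pajor, H. Rauhut, and T. Ullrich, "The Gelfand widths of ℓ_p-balls for 0 < p ≤ 1," *J. Complexity*, vol. 26, 2010, arXiv:1002.0672.

[8] N. Linial and I. Novik, "How neighborly can a centrally symmetric polytope be?" *Discrete & Computational Geometry*, vol. 36, pp. 273–281, 2006.

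[9] S. Foucart and H. Rauhut, *A Mathematical Introduction to Compressive Sensing*. Birkhäuser, 2013.

[10] W. Dai and O. Milenkovic, "Weighted superimposed codes and constrained integer compressed sensing," *IEEE Trans. Information Theory*, vol. 55, 2009, arXiv:0806.2682.

[11] L. Bako, "Identification of switched linear systems via sparse optimization," *Automatica*, vol. 47, pp. 668–677, 2011.

[12] Y. Disser and M. Skutella, "The simplex algorithm is NP-mighty," in *Proc. ACM-SIAM Symp. on Discrete Algorithms*, 2015.

[13] A. C. Gilbert, Y. Li, E. Porat, and M. J. Strauss, "For-all sparse recovery in near-optimal time," *ACM Trans. Algorithms*, vol. 13, 2017.

[14] D. Gale, "Neighborly and cyclic polytopes," in *Convexity*, Proc. Symposia in Pure Mathematics, vol. 7, 1963, pp. 225–232.
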